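# The Price of the Acceptance Test for Inexact Cauchy Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Inexact cubic regularization with Cauchy steps finds an $(\epsilon,\sqrt\epsilon)$-optimal point in $\mathcal O(\epsilon^{-2})$ iterations. We ask whether this slow rate is caused by the *direction* of the steps, by the *gradient error*, or by the *acceptance test*. We consider all methods that move along gradient estimates with error at most $\delta_g$, may exploit negative curvature, and must pass an Armijo test at least once every $m$ steps. Their optimal worst-case number of steps is
$$\tilde\Theta\Big(\epsilon^{-7/4}+\frac{\delta_g}{m\,\epsilon^{3}}\Big).$$
The lower bound has no logarithmic factors and holds for all $\delta_g\le\epsilon$, even if the errors are unbiased and the step-size rule knows the objective. The upper bound holds for adversarial errors with $\delta_g\le\epsilon/\mathrm{polylog}(1/\epsilon)$. Inexactness alone and testing alone thus leave the exponent $7/4$ unchanged, while together they can raise it to $2$.

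## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}F(x),$$
where $F$ may be non-convex and has Lipschitz gradient and Hessian. Yao, Xu, Roosta-Khorasani and Mahoney [1] analyze Newton-type methods that combine approximate derivatives with exact function values. The function values decide whether each trial step is accepted.

The cheapest of their methods is Algorithm 2 under their Conditions 3 and 4. It takes the Cauchy step along the approximate gradient when that gradient is large, and uses negative curvature otherwise. It tolerates gradient errors of order $\epsilon$ and takes $\mathcal O(\epsilon^{-2})$ iterations. Their faster variant needs both better directions and more accurate derivatives.

The Cauchy direction alone does not explain the exponent $2$. With exact gradients, gradient descent with suitable step sizes attains the exponent $7/4$ [2, 3], and it can do so with sufficient decrease at every step [3]. The setting of [1] therefore raises a further question:

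> *When the gradient is inexact, how much does it cost to require that the steps pass an acceptance test?*

We answer this as a function of the gradient error and of the frequency of the test; see Table 1.

**Table 1.** Methods that step along the gradient. The result of [3] concerns first-order stationarity.

| Result | Steps | Gradient error | Sufficient decrease |
|---|---|---|---|
| [1] | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon)$ | every step |
| [3] | $\tilde{\mathcal O}(\epsilon^{-7/4})$ | $0$ | every step |
| **Theorem 1** | $\Omega(\epsilon^{-7/4}+\delta_g/(m\epsilon^3))$ | $\delta_g\le\epsilon$ | every $m$ steps |
| **Theorem 2** | $\tilde{\mathcal O}(\epsilon^{-7/4}+\delta_g/(m\epsilon^3))$ | $\delta_g\le\epsilon/\mathrm{polylog}$ | every $m$ steps |

### 1.1 Contributions

- *A lower bound for every step-size rule* (Section 3.1). At the error level allowed in [1], no choice of step lengths improves on $\epsilon^{-2}$ if each step is tested. For such methods the rate $\epsilon^{-7/4}$ requires $\delta_g=\mathcal O(\epsilon^{5/4})$.
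- *A matching algorithm* (Section 3.2). Testing every $m$ steps divides the error-dependent term by $m$. With $m\approx\epsilon^{-1/4}$, the exponent $7/4$ survives errors that are only polylogarithmically smaller than $\epsilon$.

### 1.2 Related work

Cartis, Gould and Toint [4] showed that classical steepest descent can take essentially $\epsilon^{-2}$ steps. Momentum methods attain the exponent $7/4$ [5, 6]. This is optimal for first-order methods by [7], which extends a deterministic lower bound of Zhou.

The closest works are those of He and Jiang [2] and of Liu, Zeng and Zhang [3], who obtain this exponent through clipped step sizes alone. The first bound has no logarithmic factor. The second method uses a Chebyshev schedule and has sufficient decrease at every step. We claim no novelty for the exponent $7/4$ with exact gradients. Our contribution is the dependence on $\delta_g$ and $m$.

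Chebyshev step sizes go back to Young [8], and their recursive splitting into stable orders to Lebedev and Finogenov [9]. Agarwal, Goel and Zhang [10] study such orders on quadratics with condition number $\hat\kappa$, and bound the amplification of gradient errors by $o(\hat\kappa^{2.73})$. Our schedule uses the same splitting. We place the longest step in the middle and insert damping steps, which makes the amplification nearly linear in the longest step. For step-size acceleration on convex functions, see [11].

Postponing the test is the idea of the watchdog technique [12] and is related to non-monotone line searches [13]. Worst-case analyses such as [14] show that non-monotone rules preserve the order of the monotone bound. Here postponement provably improves the exponent.

## 2 Notation and Assumptions

Norms are Euclidean or spectral. We fix $\epsilon>0$.

**Assumption 1 (Regularity).** $F$ is twice differentiable, $\|\nabla^2F\|\le K$, the Hessian is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

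We write
$$\epsilon_H=\sqrt{L\epsilon},\qquad \kappa=K/\epsilon_H,$$
and assume $\kappa\ge1$.

**Definition 1 (Optimality).** A point $x$ is $(\epsilon,\epsilon_H)$-optimal if $\|\nabla F(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2F(x))\ge-\epsilon_H$.

**Assumption 2 (Approximation errors).** Estimates $g$ and $H$ obtained at $x$ satisfy $\|g-\nabla F(x)\|\le\delta_g$ and $\|H-\nabla^2F(x)\|\le\delta_H$, with $H$ symmetric.

**Definition 2 ($(m,\eta)$-Cauchy method).** Let $m\ge1$ be an integer and $0<\eta<1$. At its current iterate $x$, the method performs one of two kinds of iteration.

- *Cauchy iteration.* From $x^0=x$ it takes $r\le m$ steps $x^{i+1}=x^i-\alpha_ig^i$, where $\alpha_i\ge0$ and $g^i$ is a gradient estimate at $x^i$. It may accept $x^r$ only if
$$F(x^r)\le F(x)-\eta\Big(\sum_{i<r}\alpha_i\Big)\|g^0\|^2. \tag{1}$$
- *Eigen iteration.* If the Hessian estimate at $x$ has $\lambda_{\min}(H)<-\epsilon_H/2$, it may move to any point that does not increase $F$.

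A rejection leaves $x$ unchanged. No estimate is used in more than one accepted step. All choices may be randomized and may use full knowledge of $F$. The cost is the number of gradient estimates.

For $m=1$, condition (1) is Armijo's condition. The Cauchy point $-\alpha g$ of the cubic model with parameter $\sigma$ decreases that model by
$$\tfrac12\alpha\|g\|^2+\tfrac16\sigma\alpha^3\|g\|^3.$$
Hence the method of [1] described above, with ratio threshold $\eta$, is a $(1,\eta/2)$-Cauchy method.

## 3 Main Results

Both bounds involve the quantity
$$T_*=\frac{K\Delta}{\epsilon^2}\Big(\frac1{\sqrt\kappa}+\frac{\delta_g}{m\epsilon}\Big)=\frac{\Delta K^{1/2}L^{1/4}}{\epsilon^{7/4}}+\frac{K\Delta\,\delta_g}{m\,\epsilon^3}.$$
The proofs are in the appendix.

**Remark (Informal overview).** Take $K=1$. A step of size $h$ gains about $h\epsilon^2$, and it displaces the iterate by an error of size $h\delta_g$. Further steps can repair this displacement, but after $m$ of them it can still raise $F$ by about $h^2\delta_g^2/m^2$. The test therefore limits $h$ to about $(m\epsilon/\delta_g)^2$.

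A stable schedule with steps at most $h$ has average step $\mathcal O(\sqrt h)$. The step sizes must add up to about $\Delta/\epsilon^2$, which gives the second term of $T_*$. The main difficulty in the upper bound is that the repair steps must pass the test too, although amplified errors may dominate their gradients.

### 3.1 Lower Bound

**Theorem 1 (Complexity of any Cauchy method).** There are absolute constants $c,C>0$ with the following property. Let $\delta_g\le\epsilon$, $\Delta\ge C\epsilon^{3/2}/\sqrt L$, $m\ge1$ and $0<\eta<1$. Then there are a function and estimates satisfying Assumptions 1 and 2, with $\delta_H=0$, on which every $(m,\eta)$-Cauchy method uses at least
$$c\,\frac{K\Delta}{\epsilon^2}\Big(\frac1{\sqrt\kappa}+\frac{\sqrt\eta\,\delta_g}{m\epsilon}\Big)\ \ge\ c\sqrt\eta\,T_*$$
gradient estimates before it accepts a point with $\|\nabla F\|\le\epsilon$.

The error in the $t$-th estimate is $\pm\delta_gu_t$, where the orthonormal vectors $u_t$ are fixed in advance. The bound holds for every choice of signs. In particular, it holds for independent errors with mean zero.

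### 3.2 Upper Bound: Algorithm 1

Let $p=\max\{p_0,\lceil\log_2\kappa\rceil\}$, where $p_0$ is a sufficiently large integer depending only on $\eta$. Set
$$q=p^3,\qquad \ell=\lceil5\log_2p\rceil,\qquad\Gamma=p^{23}.$$
Multiplying $F$, its estimates and the tolerances by a constant changes neither $\kappa$, nor $T_*$, nor the class in Definition 2. We use this freedom to normalize
$$K=\frac1{4p}.$$

**Definition 3 (Blocks and ramps).** For $0\le j\le p$ and $a\in[0,\pi/2]$, the *block* $B_j(a)$ of level $j$ is a sequence of step sizes. The block $B_0(a)$ is empty, and
$$B_j(a)=\Big(B_{j-1}\big(\tfrac a2\big),\ h,\ R_{j-\ell},\ B_{j-1}\big(\tfrac{\pi-a}2\big)\Big),\qquad h=\sin^{-2}\frac{\pi-a}{2^j}.$$
We say that this step $h$ has *level* $j$. The *ramp* $R_i$ consists of $q$ copies of $B_1(0)$, then $q$ copies of $B_2(0)$, and so on up to $q$ copies of $B_i(0)$. It is empty for $i\le0$.

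Let $j_0$ be the largest integer in $[0,p]$ such that $R_{j_0}$ has at most $m-1$ steps. We cut a ramp into *pieces* from left to right. If the first unused step has level $j$, it is followed by $R_{j-\ell}$, which begins with $R_i$ for
$$i=\max\{0,\min\{j-\ell,\,j_0\}\}. \tag{2}$$
That step together with $R_i$ is the next piece. Every piece has at most $m$ steps.

For $G>0$, let $k(G)$ be the largest integer $k$, possibly negative, such that
$$4^k\sqrt{LG}\le\Gamma^{-2}\qquad\text{and}\qquad2^k\delta_g\le2^{j_0}\epsilon\,\Gamma^{-2}. \tag{3}$$

> **Algorithm 1.** Input: $x=x_0$ and an eigenvector quality $\nu\in(0,1]$. Keep one gradient estimate $g$ at the current iterate, and repeat:
>
> 1. Obtain a Hessian estimate $H$ at $x$.
> 2. If $\lambda_{\min}(H)<-\epsilon_H/2$, find a unit vector $u$ with $\langle u,Hu\rangle\le\nu\lambda_{\min}(H)$. Move to whichever of $x\pm\frac{\nu\epsilon_H}{4L}u$ has the smaller value.
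> 3. Otherwise, if $\|g\|\le\epsilon/2$, return $x$.
> 4. Otherwise, run an *epoch* with $G=\|g\|$ and $k=k(G)$:
>    - If $k\le0$, take one gradient step of size $1$.
>    - If $k\ge1$, take gradient steps with sizes $R_k$, treating each piece as one Cauchy iteration. End the epoch *early* if $\|g\|<G/2$ at the start of a piece.

**Condition 1 (Gradient and Hessian approximation).** $\delta_g\le\epsilon/\Gamma^2$ and $\delta_H\le\nu\epsilon_H/4$.

**Theorem 2 (Complexity of Algorithm 1).** Let Assumptions 1 and 2 and Condition 1 hold, and let $\Delta\ge\epsilon^{3/2}/\sqrt L$. Then every Cauchy iteration of Algorithm 1 satisfies (1), so the algorithm is an $(m,\eta)$-Cauchy method. It returns an $(\epsilon,\epsilon_H)$-optimal point after $\mathcal O(p^{53}T_*)$ gradient estimates. The hidden constant depends only on $\eta$ and $\nu$.

We have not tried to reduce the powers of $p$. The two theorems determine the optimal exponent.

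**Corollary 3.** Fix $K,L,\Delta,\eta,\nu$ and let $\delta_H\le\nu\epsilon_H/4$. If $\delta_g=\epsilon^{1+a}$ and $m=\lceil\epsilon^{-b}\rceil$ with $a>0$ and $b\ge0$, the optimal cost as $\epsilon\to0$ is
$$\tilde\Theta\big(\epsilon^{-\max\{7/4,\ 2-a-b\}}\big).$$

### 3.3 Finite-Sum Problems

Let $F=\frac1n\sum_if_i$, with bounded component gradients and Hessians. By the sampling lemma in [1, Section 3.3] and a union bound, fresh gradient samples of size $s$ give $\delta_g=\tilde{\mathcal O}(s^{-1/2})$ throughout the run with high probability.

Condition 1 then holds for sufficiently large $s=\tilde\Omega(\epsilon^{-2})$ and Hessian samples of size $\tilde{\mathcal O}(\epsilon^{-1})$. Algorithm 1 takes
$$\tilde{\mathcal O}\Big(\epsilon^{-7/4}+\frac{\epsilon^{-3}}{m\sqrt s}\Big)$$
steps. In this bound, testing half as often is worth as much as quadrupling the gradient sample.

## 4 Conclusions

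For methods built from Cauchy and Eigen steps, the gradient error and the test interval enter the complexity through the single ratio $\delta_g/m$. In particular, the $\epsilon^{-2}$ rate in [1] is unavoidable for tested Cauchy steps at the error level allowed there.

Several limitations remain. Unlike the methods of [1], Algorithm 1 uses $K$, $L$ and $\delta_g$, and its constants are far from practical. The lower bound uses high dimension and the sufficient-decrease test (1); it does not cover mere monotonicity. We also do not match it for $\epsilon/\mathrm{polylog}(1/\epsilon)<\delta_g\le c\epsilon$ when $m$ is more than polylogarithmic. For polylogarithmic $m$, constant step sizes already match it in this range up to logarithmic factors.

## A Proofs of the Main Theorems

The *polynomial* of a sequence of step sizes is $\prod_s(1-\alpha_s\lambda)$, and its *total* is $\sum_s\alpha_s$.

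### A.1 Proof of the Lower Bound

The hard function has three independent parts. The first forces a large total, the second penalizes long steps, and the third forces stability. For the first we use the chain of Carmon et al. Let $\operatorname{prog}_a(x)$ be the largest $i$ with $|x_i|>a$, or $0$ if there is none.

**Lemma 4 ([15, Lemmas 2 and 3], [16, Lemma 2]).** There is an absolute constant $c_0\ge152$ such that, for every $n$, some smooth $f_n:\mathbb R^n\to\mathbb R$ has these properties:

1. $f_n(0)-\inf f_n\le12n$.
2. Its gradient and Hessian are $c_0$-Lipschitz.
3. $\|\nabla f_n\|_\infty\le23$.
4. $\operatorname{prog}_0(\nabla f_n(x))\le\operatorname{prog}_{1/2}(x)+1$.
5. $\|\nabla f_n(x)\|>1$ whenever $|x_n|<1$.

The other two parts use weighted forms of the classical inequalities of Bernstein and Chebyshev.

**Lemma 5.**

(a) There are $\mu_1,\dots,\mu_m\in(0,K]$ and probability weights $w_j$ such that every polynomial $P$ of degree less than $m$ with $P(0)=1$ satisfies
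$$\sum_jw_j\mu_jP(\mu_j)^2\ge\frac K{4m^2}.$$

(b) For $N\ge1$ and $\tau\ge2/K$, there are $\lambda_0,\dots,\lambda_N\in(0,K]$ and probability weights $\omega_j$ such that every $P$ of degree at most $N$ satisfies
$$|P(-1/\tau)|\le e^{4N/\sqrt{K\tau}}\Big(\sum_j\omega_jP(\lambda_j)^2\Big)^{1/2}.$$

*Proof.* In both parts, $l_j$ denotes the Lagrange basis for the nodes. At a point to the left of all nodes, the values of the $l_j$ alternate in sign, starting with a plus.

(a) By scaling, take $K=1$. With $\lambda=\sin^2\phi$, the function $\sin((2m-1)\phi)/\sin\phi$ is a polynomial of degree $m-1$ in $\lambda$. It equals $2m-1$ at $0$, and it equals $(-1)^{j-1}\mu_j^{-1/2}$ at
$$\mu_j=\sin^2\frac{(2j-1)\pi}{2(2m-1)}.$$
Interpolating it shows that the numbers $w_j=|l_j(0)|/((2m-1)\sqrt{\mu_j})$ sum to $1$. Interpolating $P$ gives
$$1\le(2m-1)\sum_jw_j\sqrt{\mu_j}\,|P(\mu_j)|.$$
Cauchy–Schwarz completes the proof.

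(b) Let $T$ be the Chebyshev polynomial of degree $N$ on $[1/\tau,K]$, with $T(1/\tau)=1$. Let the $\lambda_j$ be its $N+1$ extremal points. Then
$$\sum_j|l_j(-1/\tau)|=T(-1/\tau)\le\cosh\Big(N\operatorname{arccosh}\Big(1+\frac8{K\tau}\Big)\Big)\le e^{4N/\sqrt{K\tau}}.$$
Take $\omega_j$ proportional to $|l_j(-1/\tau)|$, interpolate $P$, and apply Cauchy–Schwarz. ∎

*Proof of Theorem 1.* Set
$$\varrho=2c_0\sqrt{\epsilon/L},\qquad n=\Big\lfloor\frac\Delta{24\epsilon\varrho}\Big\rfloor,\qquad\tau_0=\frac\varrho{46\epsilon},\qquad W=n\tau_0,$$
$$V=\frac{16m^2\Delta}{\eta K\delta_g^2},\qquad\tau=\min\{\tau_0,\,2V/W\},$$
with $V=\infty$ if $\delta_g=0$. For $C=96c_0$ we have $n\ge2$ and
$$\frac{\Delta}{2208\epsilon^2}\le W\le\frac\Delta{1104\epsilon^2}.$$
Also $\tau\ge2/K$, because $\kappa\ge1$ and $\delta_g\le\epsilon$.

The quantity $\frac1{24}W\sqrt{K/\tau}$ has the order claimed in the theorem. Let $N$ be the largest integer strictly below it. We show that $N$ estimates do not suffice. If $N=0$, the chain part below proves this by itself, so assume $N\ge1$.

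**The instance.** With the nodes of Lemma 5, let $A_1=\operatorname{diag}(\lambda_j)$ and $A_2=\operatorname{diag}(\mu_j)$. Define
$$F(x,z,y)=\epsilon\varrho f_n(x/\varrho)+Z(z)+Y(y),$$
$$Z(z)=\frac12\sum_{t=1}^N\langle z_t,A_2z_t\rangle,\qquad Y(y)=\frac12\langle y,A_1y\rangle.$$
Start at $x=0$, $z=0$, and a point $y$ with $\frac12\lambda_jy_j^2=\frac12\omega_j\Delta$ for all $j$.

Assumption 1 holds, and $\nabla^2F\succeq-\frac12\epsilon_HI$ everywhere. With exact Hessians, no Eigen iteration is ever available. The $t$-th gradient estimate has error $\pm\delta_g(\sqrt{w_j})_j$ in the component $z_t$, and no other error.

Suppose that a point with $\|\nabla F\|\le\epsilon$ is accepted using at most $N$ estimates. List the steps $\alpha_s$ of all accepted iterations up to that point. There are at most $N$ of them. Since $F$ does not increase between accepted iterates, the final values satisfy $Y,Z\le\Delta$.

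**The chain forces a large total.** Let $x(s)$ be the chain component after $s$ steps. Let $s_i$ be the first $s$ with $\operatorname{prog}_{1/2}(x(s)/\varrho)\ge i$. By property 5, $s_n$ exists.

By property 4, all coordinates of $x(s_i)$ beyond the $i$-th vanish. Thus coordinate $i$ is zero at time $s_{i-1}$ and exceeds $\varrho/2$ in absolute value at time $s_i$. By property 3, the steps between these times have total at least $\tau_0$. Hence
$$\sum_s\min\{\alpha_s,\tau_0\}\ge W. \tag{4}$$

**The test penalizes long steps.** Consider an accepted iteration with total $S$ and polynomial $R$. A step $\alpha$ that uses the $t$-th estimate moves $z_t$ from zero to $\mp\alpha\delta_g(\sqrt{w_j})_j$. The remaining steps of the iteration multiply $z_t$ by $P(A_2)$, where $\deg P<m$ and $P(0)=1$. By Lemma 5(a), this component contributes at least $K\delta_g^2\alpha^2/(8m^2)$ to $Z$ at the end of the iteration.

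Every component $z_t$ whose estimate is not used in this iteration is multiplied by $R(A_2)$. For $\lambda\ge0$ we have
$$1-R(\lambda)^2\le2S\lambda.$$
Indeed, $R(\lambda)\ge1-S\lambda\ge0$ if $S\lambda\le1$, and the inequality is trivial otherwise. These components therefore lower $Z$ by at most $S\sum_t\|A_2z_t\|^2\le S\|g^0\|^2$.

By (1), the quantities $S\|g^0\|^2$ sum to at most $\Delta/\eta$ over all accepted iterations. Since $Z$ starts at $0$ and ends at most at $\Delta$,
$$\frac{K\delta_g^2}{8m^2}\sum_s\alpha_s^2\le\Delta+\frac\Delta\eta,\qquad\text{so}\qquad\sum_s\alpha_s^2\le V.$$
If $\tau<\tau_0$, combine this with (4) and the inequality $\min\{\alpha,\tau\}\ge\min\{\alpha,\tau_0\}-\alpha^2/\tau$. If $\tau=\tau_0$, use (4) directly. In both cases,
$$\sum_s\min\{\alpha_s,\tau\}\ge W/2. \tag{5}$$

**Stability forces many steps.** Let $P$ be the polynomial of all the accepted steps. The component $y$ receives no errors, so $Y\le\Delta$ gives $\sum_j\omega_jP(\lambda_j)^2\le2$. Using $1+u\ge2^{\min\{u,1\}}$ for $u\ge0$, then (5) and Lemma 5(b), we obtain
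$$2^{W/(2\tau)}\le P(-1/\tau)\le\sqrt2\,e^{4N/\sqrt{K\tau}}.$$
Since $W/\tau\ge n\ge2$, this gives
$$N\ge\frac{\ln2}{16}W\sqrt{K/\tau}>\frac1{24}W\sqrt{K/\tau},$$
contradicting the choice of $N$. ∎

### A.2 Properties of the Schedule

From now on $K=1/(4p)$, all levels are at most $p$, and $p$ is sufficiently large.

**Lemma 6 (Blocks).** Consider a block of level $j\ge1$, with middle step $h$ and polynomial $P$.

(a) We have $4^j/\pi^2\le h\le4^j$. The block has at most $2^{j+1}$ steps and total at most $4^{j+1}$. The ramp $R_j$ has at most $4q2^j$ steps and total at most $6q4^j$.

(b) The polynomial of every prefix and every suffix of a block or a ramp is bounded by $1$ in absolute value on $[0,1]$.

(c) $\lambda|P(\lambda)|\le20\cdot4^{-j}$ on $[0,1]$.

(d) $|P(\lambda)|\le1-\frac1{40}\min\{4^j\lambda,1\}$ on $[0,1/4]$.

By (b), the bound (c) also holds for the polynomial of $R_j$. It holds trivially for empty blocks and ramps, where $j\le0$.

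*Proof.* (a) The bounds on $h$ follow from $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. Let $N_j$ be the number of steps in a block, and put $n_j=(N_j+1)/2^j$. The recursion gives $n_0=1$ and
$$n_{j-1}\le n_j\le(1+2q2^{-\ell})\,n_{j-1}\le(1+2p^{-2})\,n_{j-1}.$$
Hence $n_j\le2$. By induction, the total is at most $2\cdot4^j+4^j+6q4^{j-\ell}\le4^{j+1}$. Summing over levels gives the bounds for ramps.

(b) Define
$$Q_{M,a}(\lambda)=\prod_{n=1}^{M-1}\Big(1-\frac\lambda{\sin^2((a+n\pi)/M)}\Big).$$
For $0<a\le\pi/2$ and $\lambda=\sin^2\phi$,
$$\Big(1-\frac\lambda{\sin^2(a/M)}\Big)Q_{M,a}(\lambda)=1-\frac{\sin^2(M\phi)}{\sin^2a}. \tag{6}$$
This follows from $\sin^2\psi-\sin^2\phi=\sin(\psi-\phi)\sin(\psi+\phi)$ and $\prod_{n=0}^{M-1}\sin(x+n\pi/M)=2^{1-M}\sin Mx$.

For the block $B_j(a)$, put $M=2^{j-1}$, $b=a/2$ and $c=\pi/2-b$. Then $h=\sin^{-2}(c/M)$. Separating even and odd $n$ gives
$$Q_{2M,a}=Q_{M,b}\,(1-h\lambda)\,Q_{M,c}.$$
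We claim that, on $[0,1]$,
$$|Q_{M,b}\,(1-h\lambda)|\le1,\qquad|(1-h\lambda)\,Q_{M,c}|\le1. \tag{7}$$
The second inequality follows from (6), since $\sin^2c\ge1/2$.

For the first, assume $b>0$; the case $b=0$ follows by continuity. If $h\lambda\le1$, all factors lie in $[0,1]$, because every root of $Q_{M,b}$ is at least $1/h$. If $h\lambda>1$, put $\beta=\sin^2(b/M)\le1/h$. Then (6) gives
$$|Q_{M,b}(1-h\lambda)|=\Big|1-\frac{\sin^2M\phi}{\sin^2b}\Big|\,\beta h\,\frac{\lambda-1/h}{\lambda-\beta}\le\beta h\cot^2b=\Big(\frac{\sin(b/M)/\sin b}{\sin(c/M)/\sin c}\Big)^2.$$
The function $\sin(x/M)/\sin x$ is nondecreasing on $(0,\pi/2]$, because $x\cot x$ is decreasing there. Since $b\le c$, this proves (7).

We now prove (b) by induction on $j$, together with $|P|\le|Q_{2^j,a}|$ on $[0,1]$. Write the block as $(B',h,R,B'')$, so that $P=P'(1-h\lambda)P_RP''$. The induction hypothesis gives $|P_R|\le1$, and hence $|P|\le|Q_{2M,a}|$. With (7) it also gives
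$$|P'(1-h\lambda)|\le1,\qquad|(1-h\lambda)P''|\le1. \tag{8}$$
A prefix containing $h$ contains the first product in (8), and a suffix containing $h$ contains the second. All other factors come from lower-level blocks or from their prefixes or suffixes. This proves (b) for blocks, and ramps are concatenations of blocks.

(c) By (8), $h\lambda|P|\le|P|+|(1-h\lambda)P|\le2$. Now use $h\ge4^j/\pi^2$.

(d) By (8), $|P|\le|P'|$. Iterate this down to the largest level $i\le j$ with $4^i\lambda\le1$, noting that $i\ge1$. All factors of that block lie in $[0,1]$. Its middle factor is at most $1-4^i\lambda/\pi^2$, and $4^i\lambda\ge\min\{4^j\lambda,1/4\}$. ∎

The next lemma bounds the effect of errors. Its last part says that, just before any step, little remains in the directions that this step could amplify.

**Lemma 7 (Error propagation).** Let $0\preceq A\preceq KI$, and let $(\alpha_s)$ be the steps of $R_k$. Suppose that
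$$z_0=0,\qquad z_{s+1}=(I-\alpha_sA)z_s-\alpha_se_s,\qquad\|e_s\|\le1.$$
Let $P_s$ be the polynomial of the first $s$ steps. Let $\Pi_j$ project onto the eigenspaces of $A$ with eigenvalues greater than $4^{-j}/p$.

(a) $\|z_s\|\le\Gamma4^k$ for all $s$.

(b) $\|Az\|\le\Gamma$ at the end of the ramp.

(c) If $\alpha_s$ has level $j$, then
$$\|Az_s\|\le\Gamma4^{k-j},\qquad\|\Pi_jP_s(A)\|\le4^{-p},\qquad\|\Pi_jAz_s\|\le\Gamma.$$

*Proof.* By linearity, we may bound separately the contributions of errors made in different parts of the sequence. Put $\Gamma_0=100p4^\ell\le400p^{11}$.

*At the end of a block.* Start a block $(B',h,R,B'')$ of level $j$ from zero. By the suffix bound, the final $\|z\|$ is at most the total of the block. We claim that the final $\|Az\|$ is at most $\Gamma_0$.

By (8), an error made in $B'$ or at $h$ is multiplied by a polynomial bounded by $|P_R|$. By Lemma 6(a,c), these errors contribute at most $4^{j+1}\cdot20\cdot4^{\ell-j}=80\cdot4^\ell$ to $\|Az\|$. An error made in $R$ is multiplied by a polynomial bounded by $|P''|$, so these errors contribute at most $320$. Recursing into $B''$ gives the bound $p(80\cdot4^\ell+320)\le\Gamma_0$.

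A ramp has at most $pq$ blocks. At its end we thus have $\|Az\|\le pq\Gamma_0$, which proves (b).

*Inside a block.* Just after the middle step,
$$\|z\|\le4^j+h(\Gamma_0+1)\le2\Gamma_04^j. \tag{9}$$
This vector is later multiplied only by prefix polynomials of $(R,B'')$. Blocks completed after the middle step add at most their totals.

Let $Z_j$ be the largest possible $\|z\|$ inside a block of level at most $j$, started from zero. Then
$$Z_j\le2\Gamma_04^j+4^{j+1}+Z_{j-1},$$
so $Z_j\le4\Gamma_04^j$. Inside $R_k$ we obtain
$$\|z_s\|\le(6q+4\Gamma_0)4^k\le5\Gamma_04^k, \tag{10}$$
which proves (a).

*Before a step of level $j$.* This step immediately follows a complete block of level $j-1$. By (10) and Lemma 6(c),
$$\|Az_s\|\le80\cdot4^{-j}\cdot5\Gamma_04^k+\Gamma_0\le\Gamma4^{k-j}.$$

Since $\Pi_1=0$, assume $j\ge2$ for the remaining claims. Start from the block whose middle step is $\alpha_s$. Pass to the enclosing block for as long as the current block is its $B'$ or $B''$. We arrive at a block $B^*$ of level at least $j$ that is one of the listed blocks of some ramp.

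The $q$ blocks just before $B^*$ in that ramp have level at least $j-1$. By Lemma 6(d), they contract the range of $\Pi_j$ by a factor of at most
$$\Big(1-\frac1{160p}\Big)^q\le4^{-p}.$$
The steps before them form a prefix of $R_k$, and the steps after them form a prefix of $B^*$. This proves the bound on $\Pi_jP_s(A)$.

By (10), errors made before these $q$ blocks contribute at most $5\Gamma_0$ to $\|\Pi_jAz_s\|$. Errors made within them contribute at most $q\Gamma_0$.

The part of $B^*$ before $\alpha_s$ consists of at most $p$ strings of the form $(B',h,R)$, followed by one complete block. Each string is a prefix of a block, so its polynomial is bounded by $1$. By (9) and Lemma 6(c), the errors of one string contribute at most $(40\cdot4^\ell+pq)\Gamma_0$ to $\|Az_s\|$. Altogether,
$$\|\Pi_jAz_s\|\le\big(6+q+p(40\cdot4^\ell+pq)\big)\Gamma_0=\mathcal O(p^{22}),$$
which is at most $\Gamma$. ∎

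### A.3 Proof of the Upper Bound

An epoch that does not end early is called *complete*.

**Lemma 8 (Successful iterations).** Under the assumptions of Theorem 2, every Cauchy iteration satisfies (1). A complete epoch that starts with $\|g\|=G$ ends with $\|g\|\le2G$.

*Proof.* Write $\delta=\delta_g$, and denote the starting point of the epoch by $x_0$. Constants hidden in $\mathcal O(\cdot)$ are absolute in this proof. We have
$$G>\epsilon/2,\qquad\delta\le2G/\Gamma^2,\qquad\nabla^2F(x_0)\succeq-\epsilon_HI.$$

If $k\le0$, the single step decreases $F$ by at least $G^2-\delta G-KG^2/2\ge\eta G^2$. The new estimate has norm at most $G+KG+2\delta\le2G$.

Now let $k\ge1$. By (3), $4^k\le\kappa$, so $k\le p$. Let $A$ be the positive semidefinite part of $\nabla^2F(x_0)$, and put $D=\Gamma4^kG$. On the ball of radius $D$ about $x_0$,
$$\|\nabla^2F-A\|\le\Lambda:=\epsilon_H+LD.$$
By (3),
$$4^k\Lambda\le\sqrt2\,\Gamma^{-2}+\Gamma^{-3}\le2\Gamma^{-2}. \tag{11}$$

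**Decomposition of the gradient.** Let $x_s$ be the points of the epoch and $g_s$ their estimates. Let $y_s$ be the trajectory from $x_0$ with the same step sizes and exact gradients. Put
$$z_s=x_s-y_s,\qquad t_s=\nabla F(y_s)-P_s(A)\nabla F(x_0).$$
We show by induction that
$$\|\nabla F(y_s)\|\le2G,\qquad\|y_s-x_0\|\le D/2,\qquad\|z_s\|\le2\delta\Gamma4^k\le D/2.$$

Suppose that these bounds hold through time $s$. Then $\|y_{s+1}-x_0\|\le12q4^kG\le D/2$. Hence $t$ follows the recursion of Lemma 7 with errors of norm at most $2\Lambda G$. By Lemma 7(a) and (11), $\|t_{s+1}\|\le4G/\Gamma$. This gives $\|\nabla F(y_{s+1})\|\le G+\delta+4G/\Gamma\le2G$.

Similarly, $z$ follows that recursion with errors $e_s=g_s-\nabla F(y_s)-Az_s$. Their norm is at most $\delta+\Lambda\|z_s\|\le2\delta$, so Lemma 7(a) completes the induction.

All points of the epoch therefore lie in the ball, and
$$g_s=P_s(A)\nabla F(x_0)+t_s+Az_s+e_s. \tag{12}$$
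At the end of the ramp, Lemma 7(b) gives
$$\|g\|\le G+\delta+4G/\Gamma+2\Gamma\delta+2\delta\le2G.$$

**The gradient at the start of a piece.** Let a piece $(h,R_i)$ start at time $s$, where $h$ has level $j$. Write $g=g_s$ and $\gamma=\|g\|\ge G/2$. Let $P_R$ and $S_R$ be the polynomial and the total of $R_i$.

By (11), (12) and Lemma 7(c), we have $\Pi_jg=\Pi_jt_s+f$, where
$$\|t_s\|\le\frac{4G}\Gamma,\qquad\|At_s\|\le\frac{4G}{\Gamma4^j},\qquad\|f\|\le2G4^{-p}+4\Gamma\delta.$$
By (2), either $j-i\le\ell$ or $i=j_0$. Condition 1 in the first case, and (3) in the second, give $2^{j-i}\delta\le2^\ell\epsilon/\Gamma^2$. Therefore
$$2^{j-i}\|f\|=\mathcal O(\gamma/p),\qquad\|\Pi_jg\|=\mathcal O(\gamma/p). \tag{13}$$
Split $g$ with $\Pi_j$, and use $h\le4^j$ and $\lambda P_R(\lambda)^2\le20\cdot4^{-i}$. This gives
$$h\langle g,AP_R(A)^2g\rangle\le\frac{\gamma^2}p+2h\langle t_s,At_s\rangle+40\cdot4^{j-i}\|f\|^2=\mathcal O(\gamma^2/p). \tag{14}$$

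**The displacement of a piece.** We claim that the piece moves the iterate by
$$d=-hP_R(A)g+v,\qquad\|v\|\le2h\gamma/p,\qquad\|Av\|\le3\gamma. \tag{15}$$
If $R_i$ is empty, then $v=0$ and $S_R=0$. Otherwise $i\le j-\ell$, so $4^i\le h$ and $S_R\le6q4^{j-\ell}\le h/p$.

Put $d_r=x_r-x_s$, so that $d_{s+1}=-hg$. During $R_i$,
$$d_{r+1}=(I-\alpha_rA)d_r-\alpha_r(g+e'_r),\qquad\|e'_r\|\le2\delta+\Lambda\|d_r\|.$$
Let $\tilde P$ be the polynomial of the part of $R_i$ executed before time $r$, and let $\psi(\lambda)=(1-\tilde P(\lambda))/\lambda$. Telescoping and Lemma 6(b) give $|\psi|\le S_R$ and $|\lambda\psi|\le2$ on $[0,1]$. Moreover,
$$d_r=-h\tilde P(A)g-\psi(A)g+w_r,$$
where $w$ follows the recursion of Lemma 7 on $R_i$ with errors $e'$.

As long as $\|d_r\|\le2h\gamma$, inequality (11) gives $\|e'_r\|\le12\gamma/\Gamma^2$. Lemma 7(a) then gives $\|w_{r+1}\|\le12\cdot4^i\gamma/\Gamma\le h\gamma/p$, and hence $\|d_{r+1}\|\le2h\gamma$. These bounds therefore hold throughout the piece. At its end, Lemma 7(b) gives $\|Aw\|\le12\gamma/\Gamma$. This proves (15).

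**Sufficient decrease.** Since $1-P_R(\lambda)\le\min\{S_R\lambda,2\}$, the bounds (13) and (15) give
$$\langle g,d\rangle\le-h\gamma^2\big(1-\mathcal O(1/p)\big).$$
By (14) and (15), $\langle d,Ad\rangle=\mathcal O(h\gamma^2/p)$. Using $\|d\|\le2h\gamma$ and (11), we conclude that
$$F(x_s+d)-F(x_s)\le\langle g,d\rangle+\delta\|d\|+\tfrac12\langle d,Ad\rangle+\tfrac12\Lambda\|d\|^2\le-h\gamma^2\big(1-\mathcal O(1/p)\big).$$
The total of the piece is at most $h(1+1/p)$. Thus (1) holds once $p_0$ is large enough in terms of $\eta$. ∎

It remains to count the steps.

*Proof of Theorem 2.* By Condition 1, any returned point is $(\epsilon,\epsilon_H)$-optimal. The following counts apply to every finite initial part of the run, so they also prove termination.

**Eigen iterations.** The direction $u$ satisfies $\langle u,\nabla^2F(x)u\rangle\le-\beta$, where $\beta=\nu\epsilon_H/4$. By Taylor's theorem, the better of $x\pm(\beta/L)u$ decreases $F$ by at least $\beta^3/(3L^2)$. No other iteration increases $F$, by Lemma 8. The number of Eigen iterations is therefore
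$$E=\mathcal O\big(\Delta\sqrt L\,\epsilon^{-3/2}\big).$$
Since $\Delta\ge\epsilon^{3/2}/\sqrt L$, we have $(E+1)\sqrt\kappa=\mathcal O(T_*)$.

**Complete epochs.** Put $k^+=\max\{k,0\}$. Every epoch has at most $4q2^{k^+}$ steps. In a complete epoch, all pieces start with $\|g\|\ge G/2$, and the total is at least $4^{k^+}/10$. By Lemma 8, it decreases $F$ by at least $\eta4^{k^+}G^2/40$.

The maximality of $k$ in (3), together with $G>\epsilon/2$, gives
$$\frac1{2^{k^+}G^2}\le\frac8{\epsilon^2}\max\Big\{\Gamma(L\epsilon)^{1/4},\ \frac{\Gamma^2\delta_g}{2^{j_0}\epsilon}\Big\}.$$
The first entry of the maximum is at most $\Gamma/\sqrt\kappa$. If $j_0=p$, the second is at most $2^{-p}\le1/\sqrt\kappa$. If $j_0<p$, then Lemma 6(a) gives $2^{j_0}\ge m/(9q)$. Summing the decreases and recalling that $K=1/(4p)$, we obtain
$$\sum_{\text{complete}}2^{k^+}=\mathcal O\big(pq\Gamma^2\,T_*\big). \tag{16}$$

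**Epochs that end early.** Define
$$\Phi(G)=\int_{\max\{G,\epsilon/4\}}^\infty2^{k(u)}\,\frac{du}u.$$
The function $2^{k(u)}$ is nonincreasing and at most $\Gamma^{-1}(Lu)^{-1/4}$. Hence $0\le\Phi\le\sqrt\kappa$. We follow $\Phi(\|g\|)$ along the run.

- An epoch that ends early has $k\ge1$ and at least halves $\|g\|$. It increases $\Phi$ by at least $2^k\ln2$.
- A complete epoch at most doubles $\|g\|$. It decreases $\Phi$ by at most $2^k\ln2$.
- An Eigen iteration decreases $\Phi$ by at most $\sqrt\kappa$.

It follows that
$$\sum_{\text{early}}2^k\le\sum_{\text{complete}}2^{k^+}+\frac{(E+1)\sqrt\kappa}{\ln2}. \tag{17}$$

The number of gradient estimates is at most $1+E+4q\sum_{\text{epochs}}2^{k^+}$. By (16) and (17), this is $\mathcal O(pq^2\Gamma^2T_*)=\mathcal O(p^{53}T_*)$. ∎
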